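# FLIP: Learning All Powers of a Poisson Binomial Distribution from Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-th power of a Poisson binomial distribution with parameters $p_1,\dots,p_n$ is the law of a sum of independent Bernoulli variables with means $p_1^k,\dots,p_n^k$. Fotakis, Kontonis, Krysta and Spirakis (2017) asked how many samples are needed to learn all powers $k\le m$ in total variation, when each sample comes from a power of the learner's choice. Their bounds cover binomials and a class with well-separated parameters. We treat arbitrary parameters. For fixed accuracy and confidence, and $\log^2 n\le m\le \exp(n^{1/100})$, the answer is
$$\Theta\big(\log n\cdot\log m\cdot\log\log(nm)\big).$$
We also determine the rate for smaller $m$, and its dependence on accuracy and confidence over a wide range. The algorithm is improper, uses three rounds of queries, and runs in time polylogarithmic in $n$ and $m$. It rests on the small Kolmogorov width of geometric sequences, which Rashidinejad, Jiao and Russell (2020) used to learn Kalman filters. The lower bound holds for every adaptive learner.

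## 1 Introduction

Sums of independent Bernoulli variables, known as Poisson binomial distributions (PBDs), are a basic model for count data and a standard test case in distribution learning. A single PBD can be learned to total variation error $\varepsilon$ from $\widetilde O(\varepsilon^{-2})$ samples, whatever the number of summands (Daskalakis et al., 2012; Diakonikolas et al., 2016a).

Many counts also depend on a duration $k$, through the model
$$P_k=\text{law of }\ \sum_{j=1}^n \mathrm{Bernoulli}(p_j^k),\qquad k=1,\dots,m. \tag{1}$$
One example is the number of components in a device that survive a destructive test of $k$ cycles. Another is the number of benchmark problems left unsolved after $k$ independent attempts at each. In both cases we suppose that only the total is reported.

Fotakis et al. (2017) introduced the problem of learning $P_1,\dots,P_m$ simultaneously. They showed that all powers of a binomial can be learned at about the cost of one. They also gave nearly matching bounds for a class whose parameters form well-separated groups. To our knowledge, the sample complexity for general parameters has remained open.

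The direct approaches are expensive. Learning each power separately takes $\widetilde O(m/\varepsilon^2)$ samples. Learning the parameters takes exponentially many samples in the inverse accuracy, even with access to powers (Fotakis et al., 2017). Learning a few powers and reusing the nearest one also fails, because the family can contain $\Omega(\sqrt n)$ mutually distant members.

The means in (1), however, are sums of geometric sequences. Rashidinejad et al. (2020) met the same structure in the coefficients of a Kalman filter. They showed that geometric sequences with real ratio lie near one fixed subspace of polylogarithmic dimension, and replaced parameter identification by regression on that subspace. We bring this idea to distribution learning. Our contributions are as follows.

**1. A width bound for all means at once.** The sequence of means lies near a known subspace whose dimension is of order
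$$D=\ln n\cdot\ln\Big(1+\frac{m}{\ln n}\Big). \tag{2}$$
A weighted regression then estimates every mean to within a small multiple of its own standard deviation.

**2. From means to distributions.** After centering, the distributions vary much more slowly. The range of powers splits into $O(\log(nm))$ cells, which can be found from samples. On each cell, the centered characteristic function is close to a polynomial in $k$ of degree $O(\log(1/\varepsilon))$.

**3. An efficient algorithm for arbitrary parameters.** Theorem 1 combines these facts into a learner whose sample size and running time are polylogarithmic in $n$ and $m$.

**4. A matching lower bound.** Theorem 2 shows that every adaptive learner with failure probability $\delta$ needs $\Omega(\varepsilon^{-2}D\log(D/\delta))$ samples. For $m=n$ and fixed $\varepsilon$ and $\delta$, the sample complexity is therefore $\Theta(\log^2 n\,\log\log n)$.

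## 2 Related work

The closest work is that of Fotakis et al. (2017). In their separated instances, each group of equal parameters is visible in its own range of powers, so there is less than one unknown per doubling of $k$. We show that general instances have order $\log n$ statistically independent unknowns per doubling, and no more. Single PBDs were studied by Daskalakis et al. (2012) and Diakonikolas et al. (2016a,b). Our last step, which inverts a truncated discrete Fourier transform, is the method of Diakonikolas et al. (2016a).

Hazan et al. (2017) introduced spectral filters for geometric sequences. Rashidinejad et al. (2020) cast this approximation as a Kolmogorov width bound and used it to balance bias against variance. Both works rely on the spectral decay of Hankel matrices (Beckermann and Townsend, 2017). The principle that the resolution of a Laplace transform grows with the logarithm of the signal-to-noise ratio goes back at least to McWhirter and Pike (1978).

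Our queries follow optimal experimental design (Kiefer and Wolfowitz, 1960), computed by the exchange method (Fedorov, 1972; Madan et al., 2019). Lattimore et al. (2020) used such designs for approximately linear models, and Weltz et al. (2023) for unknown, unequal variances. The factor $\log D$ in our lower bound resembles the logarithmic overhead of computing with noisy queries (Feige et al., 1994).

## 3 Preliminaries and problem formulation

### 3.1 Notation

Throughout, $n\ge3$, $m\ge2$, and $\varepsilon,\delta\in(0,1/3]$. We write $[m]=\{1,\dots,m\}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Besides $D$ from (2), we use
$$L=\ln(1/\varepsilon),\qquad H=\min\{m,\ln(nm)\},\qquad \Lambda=\ln\frac{H+L}{\delta}.$$
We have $H\lesssim D$. Indeed, $D\ge m\ln2$ when $m\le\ln n$, and otherwise $D\ge\max\{\ln 2\cdot\ln n,\ \ln(1+m)\}$.

Definition (1) makes sense for every real $t>0$ in place of $k$. For $X\sim P_t$, put
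$$\mu(t)=\sum_j p_j^t,\qquad \sigma^2(t)=\sum_jp_j^t(1-p_j^t),\qquad v(t)=1+\sigma^2(t),\qquad \chi_t(\theta)=\mathbb E\,e^{i\theta(X-\mu(t))}.$$
The functions $\mu$ and $\chi$ extend analytically to $\operatorname{Re}t>0$, using $p^t=e^{t\ln p}$ and $0^t=0$.

### 3.2 Problem statement

The learner knows $n,m,\varepsilon,\delta$, but not $p\in[0,1]^n$. At each step it chooses $k\in[m]$, possibly adaptively, and receives an independent draw from $P_k$. It then outputs a description of distributions $Q_1,\dots,Q_m$. For every $p$, we require
$$\mathbb P\Big[\max_{k\in[m]}d_{\rm TV}(Q_k,P_k)\le\varepsilon\Big]\ge1-\delta. \tag{3}$$
Let $N^*$ be the smallest total number of draws with which (3) can be achieved.

### 3.3 Improper learning

We never estimate $p$, and the outputs need not be powers of a common PBD. This affects only computation. On the event in (3), any parameter vector whose powers are within $\varepsilon$ of the outputs is a proper hypothesis with error $2\varepsilon$. Such a vector exists, since $p$ is one.

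### 3.4 Families that vary rapidly

**Example 3.1.** Let every $p_j$ equal $2^{-1/m}$, with $m\ge n$. The mean travels a distance of order $n$, while the standard deviation is at most $\sqrt n$. So $\Omega(\sqrt n)$ powers are mutually far apart.

Now let every $p_j$ equal $n^{-1/(2T)}$. Between $k=T$ and $k=2T$, the variance falls from about $\sqrt n$ to about $1$. An interpolation scheme must keep the noise at the first powers from contaminating the last.

## 4 FLIP: Fixed-feature learner of integer powers

A *block* is an interval $[T,2T)$, where $T\le m$ is a power of two. The features are polynomials on blocks and on their subintervals, called *cells*. The algorithm uses three tools.

The first is a *pilot estimate* $\hat v(k)\in[1,n+1]$. It is computed from $O(\Lambda)$ draws and is within a factor $2$ of $v(k)$ with high probability (Appendix A).

The second is a *test set* $K_I\subseteq I\cap[m]$ for each cell $I$. Given a degree $r$, it has $O(r^2)$ points and satisfies
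$$\max_{I\cap[m]}|q|\le2\max_{K_I}|q|\qquad\text{for all complex polynomials $q$ of degree at most $r$}. \tag{4}$$

The third is a regression design. The last two tools are constructed in Appendix C.

**Lemma 1 (Weighted design).** *Let $K\subseteq[m]$ be nonempty, $\omega:K\to[1,n+1]$, and $r\ge1$. In $\mathrm{poly}(|K|,r,\log(nm))$ arithmetic operations one can find at most $2\min\{|K|,r+1\}$ nodes $s_a\in K$, with repetition allowed, and real polynomials $w_a$ of degree at most $r$ with the following property. For all $t\in K$ and all polynomials $q$ of degree at most $r$,*
$$q(t)=\sum_aw_a(t)q(s_a),\qquad \sum_aw_a(t)^2\omega(s_a)^2\le3\,\omega(t)^2 .$$

Let $A_0,A_1,A_2$ be sufficiently large absolute constants, chosen in that order. Set
$$\eta=\frac{\varepsilon}{\sqrt L},\quad r=\lceil A_1(L+\ln n)\rceil,\quad r'=\lceil A_1L\rceil,\quad R=\Big\lceil \frac{A_2\Lambda}{\varepsilon^2}\Big\rceil,\quad R'=\Big\lceil \frac{A_2\Lambda}{\eta^2}\Big\rceil .$$

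**Algorithm 1 (FLIP).**

1. **Cells.** Compute $\hat v(T)$ for every block. Put $\ell_1=\ell_2=\lceil\ln(n+1)\rceil$ and
$$\ell_T=\Big\lceil\ln\frac{64\,\hat v(T/4)}{\hat v(T/2)}\Big\rceil\qquad(T\ge4).$$
Split $[T,2T)$ into $2\ell_T$ equal half-open cells, and keep those that meet $[m]$.

2. **Noise levels.** For each cell $I$, let $V_I$ be a pilot estimate at one point of $I\cap[m]$.

3. **Means.** In each block, apply Lemma 1 with degree $r$ to the union of its test sets, with $\omega=\sqrt{V_I}$ on $K_I$. Take $R$ fresh draws at each node, with average $\bar X_a$. Set $\hat\mu(t)=\sum_aw_a(t)\bar X_a$.

4. **Shapes.** In each cell, apply Lemma 1 with degree $r'$ to $K_I$, with $\omega\equiv1$. Take $R'$ fresh draws $X_{a,l}$ at each node, with average $\bar X_a$. Set
$$\tilde\mu(t)=\sum_aw_a(t)\bar X_a,\qquad \hat\chi_t(\theta)=\sum_aw_a(t)\,\frac1{R'}\sum_{l=1}^{R'}e^{i\theta(X_{a,l}-\bar X_a)}.$$

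5. **Output for $k\in I$.** Let $\nu=\tilde\mu(k)$ if $V_I\le\eta^{-2}$, and $\nu=\hat\mu(k)$ otherwise. Put
$$M=2\big\lceil A_0(\sqrt{V_IL}+L)\big\rceil+1,\qquad \Theta_I=\Big\{\theta\in\tfrac{2\pi}M\mathbb Z:\ |\theta|\le\min\{\pi,A_0\sqrt{L/V_I}\}\Big\}.$$
On the $M$ consecutive integers centered at the integer nearest to $\nu$, define
$$\widetilde Q_k(x)=\frac1M\sum_{\theta\in\Theta_I}\hat\chi_k(\theta)\,e^{i\theta(\nu-x)}.$$
Let $Q_k$ be the normalized positive part of $\operatorname{Re}\widetilde Q_k$.

The algorithm returns an arbitrary answer if a step is undefined or the budget in Theorem 1 would be exceeded. Steps 3 and 4 sample in the same round.

**Theorem 1 (Sample complexity of FLIP).** *For every $p\in[0,1]^n$, Algorithm 1, run with $\varepsilon$ divided by an absolute constant, satisfies (3) using*
$$O\Big(\frac{D+HL^2}{\varepsilon^2}\,\ln\frac{H+L}{\delta}\Big)$$
*draws in three rounds. It takes $\mathrm{poly}(\log n,\log m,1/\varepsilon,\log(1/\delta))$ real operations. On success, the same bound holds for the expected time to sample from any $Q_k$.*

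**Theorem 2 (Lower bound).** *There are absolute constants $c,\varepsilon_0,n_0>0$ such that the following holds. If $n\ge n_0$, $2\le m\le\exp(n^{1/100})$, $n^{-1/100}\le\varepsilon\le\varepsilon_0$ and $n^{-1/100}\le\delta\le1/3$, then*
$$N^*\ge c\,\frac{D}{\varepsilon^2}\,\ln\frac D\delta .$$

**Remark 1.** In the range of Theorem 2, the bounds match whenever $L^2\lesssim D/H$:
$$N^*\asymp \varepsilon^{-2}D\ln(D/\delta).$$
This includes every fixed $\varepsilon\le\varepsilon_0$. For $m\ge\ln^2n$ we have $D\asymp\ln n\ln m$, and it includes all $\varepsilon\ge\exp(-\sqrt{\ln\min\{m,n\}})$. For smaller $\varepsilon$ in that range, the bounds differ by at most a factor polylogarithmic in $1/\varepsilon$.

## 5 Approximation error: Kolmogorov width

We use one consequence of Cauchy's estimates. If $f$ is analytic with $|f|\le B$ on an open disc, then its Taylor polynomial of degree $r$ has error at most $B2^{-r}$ on the concentric disc of half the radius.

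### 5.1 Width of the geometric sequences

The Kolmogorov width of a set is its worst-case distance from the best subspace of a given dimension. The next lemma is an elementary, localized form of the bound of Rashidinejad et al. (2020, Theorem 2). Piecewise polynomials replace their Hankel eigenvectors, so no vector of length $m$ is ever formed.

**Lemma 2 (Width).** *Let $r\ge1$. The sequences on $[m]$ that agree on each block with a polynomial of degree at most $r$ form a space of dimension $O(r\ln(1+m/r))$. Every sequence $(p^k)_{k\le m}$ with $p\in[0,1]$ is within $2^{-r}$ of this space in sup norm. Hence $\mu$ is within $n2^{-r}$ of it.*

*Proof.* We have $|p^z|\le1$ on the disc $|z-3T/2|<T$, so the Taylor bound applies on $[T,2T]$. The dimension is at most $\sum_T\min\{T,r+1\}\lesssim r\ln(1+m/r)$. ∎

### 5.2 From a small width to whole distributions

**Lemma 3 (Cells).** *Suppose every pilot estimate is correct within a factor $2$. Then there are $O(H)$ cells, and the following hold on each cell $I$, for an absolute constant $C$.*

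1. *$v(t)\asymp V_I$ for all $t\in I$.*
2. *$\mu$ is within $CV_I2^{-r'}$ of a polynomial of degree at most $r'$.*
3. *For $|\theta|\le\pi$, the map $t\mapsto\chi_t(\theta)$ is within $e^{C\theta^2V_I}2^{-r'}$ of a polynomial of degree at most $r'$.*

The proof is in Appendix B. Near each block, $v$ is comparable to a log-convex function. It can therefore fall quickly only if it has just fallen by a large factor, and these factors telescope.

### 5.3 Localized combinations of geometric sequences

The converse to Lemma 2 needs order $D$ combinations of geometric sequences. Each must be concentrated near its own power and have coefficients that are small compared with $\sqrt n$.

**Lemma 4 (Bumps).** *For large $n$, there are integers $\kappa\asymp\ln n$ and $1=t_1<\dots<t_d\le m$, with $D\lesssim d\lesssim\ln n\ln m$, and reals $\beta_1,\dots,\beta_{2\kappa}$ with $|\beta_l|\le n^{1/20}$, such that the functions*
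$$b_a(t)=\sum_{l=1}^{2\kappa}\beta_l\,\big(2^{-l/t_a}\big)^t$$
*are nonnegative on $t>0$ and satisfy*
$$b_a(t_a)=1,\qquad\sum_{a'\ne a}b_{a'}(t_a)\le\tfrac12,\qquad\sum_ab_a(t)\le3\quad(t>0).$$

The proof is in Appendix E.1.

## 6 Proof roadmap of Theorems 1 and 2

### 6.1 Location error

Step 3 estimates every mean within $\varepsilon\sqrt{v(k)}$. Lemma 2 makes the bias negligible. The weights in Lemma 1 make the noise at each power proportional to that power's own noise level, which resolves the second difficulty in Example 3.1. This step accounts for the term $D$.

### 6.2 Shape error

Only $O(L)$ Fourier coefficients matter in each cell. By Lemma 3, each is nearly a polynomial of degree $O(L)$, and Step 4 estimates it within $\eta$. Parseval's identity then gives total variation error $O(\varepsilon)$. This step accounts for the term $HL^2$.

### 6.3 Lower bound

We encode a Gaussian vector in $\mathbb R^d$ in the multiplicities of the parameters $2^{-l/t_a}$. Most of the remaining coins serve to keep the variance large and nearly constant. The problem then becomes Gaussian linear regression, in which each draw adds $O(1)$ to the trace of the posterior precision. Locating all $d$ coordinates requires a trace of order $d\,\varepsilon^{-2}\ln(d/\delta)$.

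## 7 Discussion and future work

The sample complexity of learning all powers of a PBD is governed by the Kolmogorov width of geometric sequences at accuracy $n^{-\Theta(1)}$. No separation of the parameters is needed.

Our bounds leave a factor $\mathrm{polylog}(1/\varepsilon)$ undetermined for very small $\varepsilon$. The lower bound does not address $m>\exp(n^{1/100})$, or $\varepsilon$ or $\delta$ below $n^{-1/100}$. We also do not know whether the optimal rate is attainable without adaptivity, or by a proper learner running in polylogarithmic time.

## Guide to the appendix

Appendix A collects standard facts about a single PBD. Appendix B proves Lemma 3. Appendix C constructs the test sets and designs. Appendices D and E prove Theorems 1 and 2.

## A Bounds for a single power

Let $X\sim P_t$, and drop $t$ from the notation.

**Tails.** The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
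$$\mathbb E\,e^{s(X-\mu)}\le e^{s^2\sigma^2}\quad(|s|\le1),\qquad \mathbb P[|X-\mu|>u]\le2e^{-\min\{u^2/(4v),\,u/2\}}. \tag{5}$$
So $(X-\mu)/\sqrt v$ has sub-exponential norm $O(1)$.

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) in the following form. Let each $\bar Y_a$ be an average of $R$ centered variables of sub-exponential norm $O(1)$, with all variables independent. For $0<u\le R$ and real $c_a$, with probability at least $1-4e^{-u}$,
$$\Big|\sum_ac_a\bar Y_a\Big|\lesssim\|c\|_2\sqrt{u/R}. \tag{6}$$
Complex variables are handled through their real and imaginary parts.

**Fourier decay.** For $q\in[0,1]$ we have $|1-q+qe^{i\theta}|^2=1-4q(1-q)\sin^2(\theta/2)$. Hence, for $|\theta|\le\pi$,
$$|\chi(\theta)|\le e^{-2\sigma^2\theta^2/\pi^2},\qquad |\theta|\sqrt v\,|\chi(\theta)|\lesssim1. \tag{7}$$

**Shifts.** A PBD is log-concave and therefore unimodal. So $d_{\rm TV}(X,X+1)=\max_x\mathbb P[X=x]$, which is $O(1/\sqrt v)$ by (7) and Fourier inversion. For every integer $\Delta$,
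$$d_{\rm TV}(X,X+\Delta)\lesssim|\Delta|/\sqrt v. \tag{8}$$

**Pilot estimates.** We have $\mathbb E(X-\mu)^4\le3\sigma^4+\sigma^2\le3v^2$. For an independent copy $X'$, the variable $1+(X-X')^2/2$ thus has mean $v$ and variance $O(v^2)$. Take a median of means from $O(u)$ draws and clip it to $[1,n+1]$. For $u\ge1$, the result is within a factor $2$ of $v$ with probability at least $1-e^{-u}$. We take $u$ to be a large multiple of $\Lambda$.

## B Cell analysis: Proof of Lemma 3

**Number of cells.** For $\lambda\ge1$ we have $1-p^t\le1-p^{\lambda t}\le\lambda(1-p^t)$. Hence $v(2t)\le2v(t)$, and every $\ell_T$ is at least $1$. The logarithms defining $\ell_T$ telescope, so $\sum_T\ell_T\lesssim\ln m+\ln n$. At most $m$ cells meet $[m]$. There are therefore $O(H)$ cells.

**Claim 1.** Fix a block $[T,2T)$ and define
$$h(t)=1+\sum_j(1-p_j^T)\,p_j^t .$$
The inequality above gives $v/4\le h\le4v$ on $[T/4,4T]$. Also $1\le h\le n+1$. With either definition of $\ell_T$, it follows that
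$$\ln h(T/4)-\ln h(T/2)\le\ell_T .$$
The function $h$ is a nonnegative combination of nonincreasing exponentials, so $\ln h$ is convex and nonincreasing. Consequently
$$|\ln h(t)-\ln h(t')|\le4\ell_T|t-t'|/T\qquad(t,t'\ge T/2). \tag{9}$$
A cell has length $T/(2\ell_T)$. So $h$, and hence $v$, varies by a bounded factor on it.

**Claim 2.** Let $t_0$ be the center of the cell, and consider the disc $|z-t_0|<T/(2\ell_T)$. The cell lies within half this radius. On the disc, $\operatorname{Re}z\ge T/2$ and $|z|\le5T/2$, and (9) gives $h(\operatorname{Re}z)\lesssim V_I$. For $p=e^{-\lambda}$,
$$|1-p^z|\le\min\{2,\lambda|z|\}\le\tfrac52\min\{1,\lambda T\}\le4(1-p^T).$$
The final bound also holds for $p=0$. For any $z,z'$ in the disc, we therefore have
$$\sum_j|p_j^z|\,|1-p_j^{z'}|\le4h(\operatorname{Re}z)\lesssim V_I. \tag{10}$$
Since $p^z-p^{t_0}=p^z(1-p^{t_0})-p^{t_0}(1-p^z)$, this gives $|\mu(z)-\mu(t_0)|\lesssim V_I$. Apply the Taylor bound to $\mu-\mu(t_0)$.

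**Claim 3.** Write $\chi_z(\theta)=\prod_jg(p_j^z,\theta)$, where
$$g(q,\theta)=(1-q)e^{-i\theta q}+qe^{i\theta(1-q)}.$$
At $\theta=0$ we have $g=1$ and $\partial_\theta g=0$. Moreover,
$$\partial_\theta^2g=-q(1-q)\big[qe^{-i\theta q}+(1-q)e^{i\theta(1-q)}\big].$$
For complex $|q|\le1$ and real $|\theta|\le\pi$, this has modulus at most $3e^\pi|q(1-q)|$. Thus $|g|\le\exp(35\,\theta^2|q(1-q)|)$. By (10), $|\chi_z(\theta)|\le e^{C\theta^2V_I}$ on the disc. The Taylor bound finishes the proof. ∎

## C Regression design

### C.1 Test sets

Let $I\cap[m]=\{a,\dots,b\}$. If $b-a\le8r^2$, take all these points. Otherwise take $b$ together with the progression from $a$ with step $\lfloor(b-a)/(4r^2)\rfloor$. This set has $O(r^2)$ points. Markov's inequality for polynomials gives $|q'|\le2r^2(b-a)^{-1}\sup_{[a,b]}|q|$ on $[a,b]$. Hence $\sup_{[a,b]}|q|\le\max_{K_I}|q|+\frac12\sup_{[a,b]}|q|$, which is (4).

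### C.2 Proof of Lemma 1

If $|K|\le r+1$, use Lagrange interpolation at all of $K$. Otherwise put $e=r+1$ and $\phi(t)=(1,t,\dots,t^r)^\top$, and let $x_t=\phi(t)/\omega(t)$.

Start with $e$ distinct nodes, each taken twice, and let $S=\sum_ax_{s_a}x_{s_a}^\top$. Replace one node by a point of $K$ whenever this more than doubles $\det S$. An integer Vandermonde determinant on distinct points has modulus at least $1$, so initially $\det S\ge(n+1)^{-2e}$. At all times $\det S\le(2e^2m^{2r})^e$. The process therefore stops after $\mathrm{poly}(r,\log(nm))$ exchanges.

Now append any $t\in K$ to the final list of $2e$ nodes. By the Cauchy–Binet formula, the determinants of the $2e+1$ lists obtained by deleting one entry sum to $(e+1)\det(S+x_tx_t^\top)$. Each is at most $2\det S$. Hence
$$1+x_t^\top S^{-1}x_t=\frac{\det(S+x_tx_t^\top)}{\det S}\le\frac{2(2e+1)}{e+1}\le4.$$
Set $w_a(t)=\phi(t)^\top S^{-1}x_{s_a}/\omega(s_a)$. Then $\sum_aw_a(t)\phi(s_a)=\phi(t)$, and
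$$\sum_aw_a(t)^2\omega(s_a)^2=\omega(t)^2x_t^\top S^{-1}x_t\le3\omega(t)^2.\qquad∎$$

### C.3 Error decomposition

Consider a design from Step 3 or Step 4, of degree $\rho\in\{r,r'\}$. Let $\omega_I$ be its weight on a cell $I$. Suppose $f$ is within $\beta$ of a polynomial $q$ of degree at most $\rho$ on the block or cell of the design. For any numbers $F_a$ and every $k\in I\cap[m]$,
$$\Big|\sum_aw_a(k)F_a-f(k)\Big|\le2\max_{t\in K_I}\Big|\sum_aw_a(t)\big(F_a-f(s_a)\big)\Big|+6\beta\,\omega_I\sqrt{\rho+1}. \tag{11}$$
To see this, apply (4) to the polynomial $\sum_aw_aF_a-q$. On $K_I$ it equals $\sum_aw_a(t)(F_a-q(s_a))$. Replacing $q(s_a)$ by $f(s_a)$ costs at most $\beta\sum_a|w_a(t)|\le\beta\,\omega_I\sqrt{6(\rho+1)}$, by Cauchy–Schwarz and $\omega\ge1$. Replacing $q(k)$ by $f(k)$ costs a further $\beta$.

## D Upper bound analysis: Proof of Theorem 1

There are $O(H)$ blocks. If their pilot estimates are accurate, there are $O(H)$ cells. So all pilot estimates are accurate with probability at least $1-\delta/2$. We condition on such an outcome, which fixes the cells and the designs.

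We have $|\Theta_I|=O(L)$. Indeed, $M=O(L)$ if $V_I\le L$. Otherwise $M=O(\sqrt{V_IL})$ and $|\Theta_I|\lesssim1+M\sqrt{L/V_I}$.

The total number of test points is at most $\min\{m,O(Hr^2)\}$. Either $m=H$ or $r=O(H+L)$, so this number is polynomial in $H+L$. The same holds for the numbers of nodes and frequencies. Taking $u$ to be a constant multiple of $\Lambda$, all the applications of (6) below hold together with probability at least $1-\delta/2$. This multiple does not depend on $A_2$.

### D.1 Location error

Apply (11) to Step 3, with $f=\mu$ and $\beta=n2^{-r}$ from Lemma 2. By Lemmas 1 and 3, the coefficients $w_a(t)\sqrt{v(s_a)}$ have Euclidean norm $O(\sqrt{V_I})$ for $t\in K_I$. By (6), the first term of (11) is $O(\sqrt{V_I\Lambda/R})$. For large $A_1$ and $A_2$, we obtain
$$|\hat\mu(k)-\mu(k)|\le\varepsilon\sqrt{V_I}\qquad(k\in I\cap[m]). \tag{12}$$

Suppose next that $V_I\le\eta^{-2}$, so that $V_I\le e^{4L}$. The same argument applies to Step 4, with $\beta=CV_I2^{-r'}$ from Lemma 3. It gives
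$$|\tilde\mu(k)-\mu(k)|\le\eta\sqrt{V_I}. \tag{13}$$

### D.2 Shape error

Fix a cell and a frequency $\theta\in\Theta_I$, so that $\theta^2V_I\le A_0^2L$. At node $a$ of Step 4, put
$$Z_a=\bar X_a-\mu(s_a),\qquad E_a=\frac1{R'}\sum_le^{i\theta(X_{a,l}-\mu(s_a))}-\chi_{s_a}(\theta).$$
The statistic used at this node is
$$F_a=e^{-i\theta Z_a}\big(\chi_{s_a}(\theta)+E_a\big)=\chi_{s_a}(\theta)+\big[E_a-i\theta\chi_{s_a}(\theta)Z_a\big]+\xi_a,$$
where $|\xi_a|\le|\theta Z_a||E_a|+\theta^2Z_a^2/2$.

By (5) and (7), the bracket is an average of $R'$ independent centered variables of sub-exponential norm $O(1)$. Let $\zeta=\sqrt{u/R'}$, so that $\zeta=O(\eta/\sqrt{A_2})$. At each test point, (6) bounds the weighted sum of the brackets by $O(\zeta)$. It also gives $|Z_a|\lesssim\zeta\sqrt{V_I}$ and $|E_a|\lesssim\zeta$ at every node. Hence
$$\sum_a|w_a(t)||\xi_a|=O(L^{3/2}\zeta^2)=O(\eta/A_2),$$
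because $L^{3/2}\eta=L\varepsilon\le1$.

Lemma 3 supplies a polynomial with error $\beta=e^{CA_0^2L}2^{-r'}$. For large $A_1$ and $A_2$, (11) now yields
$$|\hat\chi_k(\theta)-\chi_k(\theta)|\le\eta\qquad(k\in I\cap[m],\ \theta\in\Theta_I). \tag{14}$$

### D.3 Fourier inversion

Fix $k\in I\cap[m]$, write $V=V_I$, and let $X\sim P_k$. If $V\le\eta^{-2}$, put $\Delta=0$. Otherwise let $\Delta$ be an integer nearest to $\nu-\mu(k)$, so that $|\Delta|\le2|\nu-\mu(k)|$. In both cases, (8), (12) and (13) give
$$|\nu-\mu(k)-\Delta|\le\eta\sqrt V,\qquad d_{\rm TV}(X,X+\Delta)\lesssim\varepsilon. \tag{15}$$

Let $\bar P$ be the law of $X+\Delta$, reduced modulo $M$ into the output window. By (5) and (15), $X+\Delta$ lies outside that window with probability at most $\varepsilon$ when $A_0$ is large. Thus $d_{\rm TV}(\bar P,P_k)\lesssim\varepsilon$. On the window,
$$\bar P(x)=\frac1M\sum_\theta\chi_k(\theta)\,e^{i\theta(\mu(k)+\Delta-x)},$$
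where $\theta$ runs over the $M$ multiples of $2\pi/M$ in $[-\pi,\pi]$. Cauchy–Schwarz and Parseval's identity give
$$\|\widetilde Q_k-\bar P\|_1^2\le\sum_{\theta\in\Theta_I}\big|\hat\chi_k(\theta)-\chi_k(\theta)e^{i\theta(\mu(k)+\Delta-\nu)}\big|^2+\sum_{\theta\notin\Theta_I}|\chi_k(\theta)|^2. \tag{16}$$

By (7), (14) and (15), each modulus in the first sum is at most $\eta+\eta|\theta|\sqrt V|\chi_k(\theta)|\lesssim\eta$. That sum is therefore $O(L\eta^2)=O(\varepsilon^2)$.

If the second sum is nonempty, then $V>A_0^2L/\pi^2$. For large $A_0$, this implies $V\ge L$ and $\sigma^2(k)\asymp V$. The values $\theta\sqrt V$ in the sum exceed $A_0\sqrt L$ in modulus, and their spacing is at least of order $1/(A_0\sqrt L)$. By (7), the sum is at most $CA_0\sqrt L\,e^{-cA_0^2L}$, with $c$ and $C$ independent of $A_0$. This is at most $\varepsilon^2$ for large $A_0$.

Thus $\|\widetilde Q_k-P_k\|_1\lesssim\varepsilon$. Taking the real and positive parts does not increase this distance, and normalizing at most doubles it. Rescaling $\varepsilon$ proves (3).

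### D.4 Sample size and running time

The pilot estimates use $O(H\Lambda)$ draws. Step 3 has
$$O\Big(\sum_T\min\{T,r+1\}\Big)=O\big(r\ln(1+m/r)\big)=O(D+HL)$$
nodes, with $R$ draws each. Step 4 has $O(HL)$ nodes, with $R'=O(L\Lambda/\varepsilon^2)$ draws each. These add up to the stated bound.

Lemma 1 bounds the time to compute the designs. To sample from $Q_k$, propose a uniform point $x$ of the window and accept it with probability $M(\operatorname{Re}\widetilde Q_k(x))_+/\sum_{\theta\in\Theta_I}|\hat\chi_k(\theta)|$. On success, the denominator is $O(L)$ and the positive part has mass at least $1/2$. So $O(L)$ proposals suffice in expectation. ∎

## E Lower bound analysis: Proof of Theorem 2

Throughout this appendix, $n$ exceeds a large absolute constant.

### E.1 Proof of Lemma 4

Let $\kappa$ be the largest odd integer with $81^\kappa\le n^{1/20}$. Define
$$S(x)=\frac{\sin(\kappa\arcsin x)}{\kappa x},\qquad B(q)=4q(1-q)\,S(2q-1)^2=\sum_{l=1}^{2\kappa}\beta_lq^l .$$
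The numerator of $S$ is, up to sign, the Chebyshev polynomial of degree $\kappa$. So $S$ is a polynomial of degree $\kappa-1$, with $S(0)=1$ and $|S(x)|\le\min\{1,1/(\kappa|x|)\}$ on $[-1,1]$.

By the Chebyshev recurrence, the absolute coefficients of $S$ sum to at most $3^\kappa$. Substituting $2q-1$ multiplies this bound by at most $3^{\kappa-1}$. Hence $\sum_l|\beta_l|\le8\cdot3^{4\kappa-2}\le n^{1/20}$.

For $q=2^{-e^x}$, consider the function $4x^2q(1-q)/(2q-1)^2$. It is continuous for $x\ne0$, has a finite limit at $0$, and vanishes at $\pm\infty$. It is therefore bounded by an absolute constant $C_0$. Since $b_a(t)=B(2^{-t/t_a})$, we get $b_a(t_a)=1$ and
$$0\le b_a(t)\le\min\Big\{1,\frac{C_0}{\kappa^2\ln^2(t/t_a)}\Big\}. \tag{17}$$

Put $\alpha=e^{3\sqrt{C_0}/\kappa}-1\asymp1/\ln n$. Let $t_1=1$ and $t_{a+1}=\lceil(1+\alpha)t_a\rceil$, and let $d$ count the terms that are at most $m$. By (17), a node $j$ positions away from $t_a$ contributes at most $1/(9j^2)$ at $t_a$. These contributions total at most $\pi^2/27<1/2$. At an arbitrary $t$, the nearest node on each side contributes at most $1$, and the others total less than $1/2$.

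Geometric growth gives $d\lesssim\ln n\ln m$. For the other direction, note that $t_{a+1}+1/\alpha\le(1+\alpha)(t_a+1/\alpha)$ and $t_{d+1}\ge m+1$. Therefore
$$d\ge\frac1\alpha\ln\Big(1+\frac{m\alpha}{1+\alpha}\Big)\gtrsim D.\qquad∎$$

### E.2 The hard instances

Let $G_{aa'}=b_{a'}(t_a)$ and $b(t)=(b_a(t))_{a\le d}$. Lemma 4 gives $\|G^{-1}\|_{\infty\to\infty}\le2$. The vector $f(t)=G^{-\top}b(t)$ thus satisfies
$$f(t_a)=e_a,\qquad\|f(t)\|_2\le\|f(t)\|_1\le6, \tag{18}$$
where $e_a$ is the $a$-th standard basis vector.

Let $J\le3n^{1/100}$ be the number of blocks. Put $U=\lfloor n/(2J)\rfloor\gtrsim n^{0.99}$ and $W=\lfloor n^{2/3}\rfloor$. For $y\in\mathbb R^d$ with $\|y\|_\infty\le n^{1/10}$, let $z=G^{-1}y$. Define a PBD from three kinds of coins:

- For each block $[T,2T)$, take $U$ coins with parameter $2^{-1/T}$.
- For each $a\le d$ and $l\le2\kappa$, take $W+\mathrm{round}(\sqrt U z_a\beta_l)$ coins with parameter $2^{-l/t_a}$.
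- Give all remaining coins parameter $0$.

Since $|\sqrt Uz_a\beta_l|\le2n^{0.65}\le W$, all multiplicities are nonnegative. There are at most $4W\kappa d\le n^{0.68}$ coins of the second kind, so the first two kinds number at most $n$. Denote the powers of this PBD by $P^y_t$.

For $t\in[m]$, the coins of the first kind have total variance
$$s^2(t)=U\sum_T\big(2^{-t/T}-2^{-2t/T}\big)\in[3U/16,\ U]. \tag{19}$$
The upper bound holds because the sum telescopes. The lower bound comes from the block containing $t$.

The variance of $P_t^y$ is within $n^{0.68}$ of $s^2(t)$. Its mean is within $\kappa d$ of $\mu_0(t)+\sqrt Uf(t)^\top y$, where $\mu_0(t)$ is the mean at $y=0$. Let $\Gamma^y_t$ be the law obtained by rounding
$$\mathcal N\big(\mu_0(t)+\sqrt Uf(t)^\top y,\ s^2(t)\big) \tag{20}$$
to the nearest integer.

We use two standard facts. A PBD of variance $\sigma^2$ is within total variation $O(1/\sigma)$ of the rounded normal with the same mean and variance (Chen et al., 2011, Theorem 7.1). The laws $\mathcal N(a,s^2)$ and $\mathcal N(a',s'^2)$ are within $O(|a-a'|/s+|s'^2/s^2-1|)$. Together they give
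$$d_{\rm TV}(P^y_t,\Gamma^y_t)=O(n^{-0.31})\le n^{-0.3}\qquad(t\in[m]). \tag{21}$$

### E.3 Reduction to Gaussian regression

Take a learner that satisfies (3) with $N$ draws. We may assume $N\le n^{0.1}$, since otherwise the claimed bound already holds.

Draw $y\sim\mathcal N(0,I_d)$, and answer each query $t$ by rounding a fresh sample from (20). The event $\|y\|_\infty>n^{1/10}$ has probability at most $2de^{-n^{1/5}/2}$. Outside it, (21) couples the whole interaction with an interaction with $P^y$, except with probability $n^{-0.2}$. These two errors total at most $\delta/5$. So with probability at least $1-1.2\delta$,
$$d_{\rm TV}(Q_{t_a},\Gamma^y_{t_a})\le2\varepsilon\qquad\text{for all }a\le d. \tag{22}$$

By (18), $\Gamma^y_{t_a}$ depends only on $y_a$. Suppose two values $y_a'$ and $y_a''$ both satisfy (22) for the same output. Their rounded normals are then within $4\varepsilon$ of each other. Compare the two distribution functions at the half-integer nearest to the midpoint of the means. Using (19), we obtain
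$$2\Phi\big(|y_a'-y_a''|/2\big)-1\le4\varepsilon+1/s(t_a)\le5\varepsilon,$$
where $\Phi$ is the standard normal distribution function. Since $2\Phi(x)-1\ge\min\{x,1\}/2$ for $x\ge0$, taking $\varepsilon_0<1/10$ gives $|y_a'-y_a''|\le20\varepsilon$.

The output therefore determines $d$ intervals of length $20\varepsilon$. With probability at least $1-1.2\delta$, each contains its coordinate of $y$.

### E.4 The posterior bound

Condition on the learner's random seed, its queries $k_1,\dots,k_N$, and the unrounded answers. This fixes the intervals. Each query is a function of the seed and the earlier answers, so the likelihood is a product of Gaussian factors. The posterior of $y$ is therefore Gaussian, with precision matrix
$$\Pi=I_d+\sum_{l=1}^N\frac U{s^2(k_l)}f(k_l)f(k_l)^\top .$$
By (18) and (19), $\operatorname{tr}(\Pi-I_d)\le192N$. Hence at least $\lceil d/2\rceil$ coordinates satisfy $\Pi_{aa}\le1+384N/d$.

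Given any subset of the other coordinates, $y_a$ is normal with variance at least $1/\Pi_{aa}$. Each of these $\lceil d/2\rceil$ coordinates thus misses its interval with conditional probability at least
$$\rho=2\big(1-\Phi(x)\big),\qquad x=10\varepsilon\sqrt{1+384N/d}.$$
Reveal them one at a time, and then average over the conditioning. This gives
$$1-1.2\delta\le(1-\rho)^{\lceil d/2\rceil}.$$
Since $\delta\le1/3$, it follows that $\rho\le\min\{0.4,\ 4\delta/d\}$.

The first bound gives $x\ge0.8$. The second, together with the tail estimate $\rho\gtrsim e^{-x^2}$, gives $x^2\ge\ln(d/\delta)-O(1)$. Combining them, $x^2\ge c_1\ln(d/\delta)$ for an absolute constant $c_1>0$. Choose $\varepsilon_0$ so that also $100\varepsilon_0^2\le c_1/2$. Because $\ln(d/\delta)\ge1$, we conclude that
$$38400\,\varepsilon^2\,\frac Nd=x^2-100\varepsilon^2\ge\frac{c_1}2\ln\frac d\delta .$$
Finally, $d\ge1$ and $d\gtrsim D$, so $N\gtrsim\varepsilon^{-2}D\ln(D/\delta)$. ∎
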